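# Extremes of scale mixtures of multivariate time series with heavy-tailed factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maxima of the componentwise product $\mathbf X$ of two independent, nonnegative, stationary and strong-mixing sequences $\mathbf Y$ and $\mathbf T$. The known formulas for its extremal index require one factor to have a finite moment of order larger than the tail index of the other. We remove this requirement when both sequences satisfy the anticlustering condition and one of them is absolutely regular, at any rate. We show that $\mathbf X$ then inherits the anticlustering condition, whatever the marginal distributions. For Pareto-type margins with arbitrary indices, equal or not, and provided the tail dependence functions exist, we obtain the asymptotic law of the maxima. Under tail balance conditions this gives the multivariate extremal index in closed form. An example shows that the anticlustering condition on a heavy-tailed factor cannot be dropped.

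## 1 Introduction

Products of independent sequences describe insurance losses driven by a common intensity (Lescourret and Robert [9], 2006) and returns with stochastic volatility (Mikosch and Rezapour [10], 2013). In such models both factors may be heavy-tailed, and both may have clusters of high values.

Let $X_{nj}=Y_{nj}T_{nj}$, $n\in\mathbb Z$, $j\in D=\{1,\dots,d\}$, where $\mathbf Y$ and $\mathbf T$ are independent stationary sequences in $[0,\infty)^d$. A distribution is of Pareto type with index $\beta>0$ if its tail $\bar F=1-F$ is regularly varying with index $-\beta$. We fix a set $J\subset D$ of coordinates in which the factor may be heavy, and we always assume:

**(a)** For $j\notin J$, $Y_{0j}$ is of Pareto type with index $\beta_j$, and $0<E(T_{0j}^{\epsilon_j})<\infty$ for some $\epsilon_j>\beta_j$.

This is no restriction when $J=D$. We use two further hypotheses. The first involves the anticlustering condition $\mathtt{AC}(k)$, $k\in\{0,1,\dots,\infty\}$, recalled in Section 3.

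**(b$_k$)** $\mathbf Y$ and $\mathbf T$ are strong-mixing and $\mathbf Y$ satisfies $\mathtt{AC}(k)$. If $J\neq\emptyset$, then the sub-vector sequence $\mathbf T_J$ also satisfies $\mathtt{AC}(k)$, and $\mathbf Y$ either is absolutely regular or has strong-mixing coefficients $\alpha_{\mathbf Y}(l)=o(1/l)$.

**(c)** For $j\in J$, $Y_{0j}$ and $T_{0j}$ are of Pareto type, with arbitrary indices $\beta_j$ and $\gamma_j$. The tail dependence functions (2.3) of $\mathbf Y$ and $\mathbf T_J$ exist.

Ferreira and Ferreira ([8], 2013; Corollary 3.6) computed the multivariate extremal index for $J=\emptyset$, assuming that $\mathbf X$ is strong-mixing and satisfies a condition $\mathtt D^{(k)}$ of the type introduced by Chernick *et al.* ([4], 1991). They observed that the index is then one if $\mathbf Y$ is tail independent, regardless of the dependence in $\mathbf T$.

Mikosch and Rezapour ([10], 2013) treated a lighter i.i.d. factor. Their general theorem assumes anticlustering of the product, and they explicitly leave aside the case of equal tail indices. Stehr and Rønn-Nielsen ([14], 2023) treated real-valued random fields and required no mixing of the lighter factor, but kept the moment condition in (a).

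For equal indices, Dyszewski and Mikosch ([6], 2020) found the tail measure of a product of two regularly varying vectors under a tail balance condition. It has three parts, according to whether the first factor, the second, or both are large. That result concerns a fixed number of observations, and such information does not determine the extremal index (Example 3).

Our contribution is the case $J\ne\emptyset$. An exceedance of $\mathbf X$ can then be produced by many different combinations of levels of the factors, whereas their anticlustering conditions control only one level at a time.

- Theorem 3.5 shows that, under (b$_k$), the product inherits anticlustering. Nothing is assumed about the margins in $J$.
- In particular, for $d=1$ and continuous margins, a product of two independent absolutely regular sequences with unit extremal index has unit extremal index (Corollary 3.6).
- Under (b$_\infty$) and (c), Theorem 3.7 gives the asymptotic law of the maxima, and Corollary 3.8 gives the multivariate extremal index when the tails are balanced.

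For $J=\emptyset$ we need only strong mixing and recover the formula of [8]. We do not know whether strong mixing without a rate suffices when $J\neq\emptyset$.

Section 2 treats finitely many observations. Section 3 contains the main results, Section 4 their consequences for tail dependence, and Section 5 some examples.

## 2 Preliminary results and max-domain of attraction

Write $U(x)=F^{-1}(1-1/x)$. Products of vectors are componentwise, and $\|\cdot\|$ is the $\ell^1$ or $L^1$ norm. With i.i.d. uniform variables $R_{ij}$, independent of everything else, put
$$A_{ij}=\bar F_{Y_j}(Y_{ij})+R_{ij}\big(F_{Y_j}(Y_{ij})-F_{Y_j}(Y_{ij}-)\big).$$
Then $A_{ij}$ is uniform on $(0,1)$ and $Y_{ij}=U_{Y_j}(1/A_{ij})$ a.s. (Rüschendorf [13], 2009). Define $B_{ij}$ from $\mathbf T$ in the same way, with an independent randomization. The sequences $\mathbf A$ and $\mathbf B$ are stationary and independent, and their mixing coefficients are those of $\mathbf Y$ and $\mathbf T$. Moreover, $\alpha_{\mathbf X}\le\alpha_{\mathbf Y}+\alpha_{\mathbf T}$. For these facts on mixing, see Bradley ([2], 2005; Theorem 5.1).

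Consider positive levels $\mathbf u_n$ with $n\bar F_{X_j}(u_{nj})\le c$ for all $n,j$. With the convention $u/0=\infty$, let
$$\phi_{nj}(s)=\bar F_{Y_j}\big(u_{nj}/U_{T_j}(1/s)\big),\qquad \psi_{nj}(s)=\bar F_{T_j}\big(u_{nj}/U_{Y_j}(1/s)\big).$$
Up to null sets,
$$E_{ij}:=\{X_{ij}>u_{nj}\}=\{A_{ij}<\phi_{nj}(B_{ij})\}=\{B_{ij}<\psi_{nj}(A_{ij})\}.\tag{2.1}$$
Both functions are nonincreasing on $(0,1)$ and have integral $\bar F_{X_j}(u_{nj})\le c/n$. Hence
$$\phi_{nj}(s)\le \frac c{ns},\qquad \psi_{nj}(s)\le \frac c{ns}.\tag{2.2}$$

In the rest of this section we assume (c). Thus, for finite $I\subset\mathbb Z\times D$ and $x\in[0,\infty)^I$, the limit
$$\ell_{\mathbf Y}(x)=\lim_{t\downarrow0}t^{-1}P\Big(\bigcup_{a\in I}\{A_a<tx_a\}\Big)\tag{2.3}$$
exists, and so does its analogue $\ell_{\mathbf T}$ for $I\subset\mathbb Z\times J$. By inclusion–exclusion, this amounts to the existence of the upper tail functions $\Lambda$ used in [8]. The functions in (2.3) are 1-Lipschitz, so the convergence is locally uniform.

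By the spectral representation of exponent measures (Resnick [12], 1987; Section 5.4), there is a nonnegative random vector $V=(V_a)_{a\in I}$ with $E(V_a)=1$ such that
$$\ell_{\mathbf Y}(x)=E\Big(\bigvee_a x_aV_a\Big),\qquad \lim_{t\downarrow 0}t^{-1}Ef\big((A_a/t)_a\big)=\int_0^\infty Ef\big((s/V_a)_a\big)\,ds.\tag{2.4}$$
Here $f$ is any bounded continuous function on $(0,\infty]^I$ that vanishes when $\min_a z_a$ is large. Let $W$ represent $\ell_{\mathbf T}$ in the same way, with $V,W,\mathbf Y,\mathbf T$ independent.

**Lemma 2.1.** *Let $g_{na}\ge0$, $a\in I$, be functions on $(0,\infty)$ that vanish outside $(0,\varepsilon_n]$, where $\varepsilon_n\to0$. Suppose that $\sup_n\|g_{na}\|<\infty$ and*
$$\int_0^\infty|\lambda g_{na}(\lambda s)-g_{na}(s)|\,ds\to0\quad\text{for every }\lambda\ge1.\tag{2.5}$$
*If $N:[0,\infty)^I\to[0,\infty)$ is homogeneous of order one and 1-Lipschitz, then*
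$$EN\big((g_{na}(A_a))_a\big)=\int_0^\infty EN\big((g_{na}(t)V_a)_a\big)\,dt+o(1).$$

**Proof.** Let $A^*=\min_aA_a$ and $V^*=\max_aV_a$. Take a continuous $\chi\ge0$, supported in $[1,2]$, with $\int\chi(x)\,dx/x=1$. For $R>1$, take a continuous $\omega:[1,\infty]\to[0,1]$ equal to $1$ on $[1,R]$ and to $0$ beyond $2R$. Then
$$Q_n:=EN\big((g_{na}(A_a)\omega(A_a/A^*))_a\big)=\int_0^\infty E\Big[N\big((g_{na}(A_a)\omega(A_a/A^*))_a\big)\chi(A^*/t)\Big]\frac{dt}t .$$
Coordinate $a$ contributes only if $1\le A_a/t\le4R$. Replacing $g_{na}(A_a)$ by $g_{na}(t)\,t/A_a$ therefore changes the integral by at most
$$\sup\chi\cdot\sum_a\int_1^{4R}\!\!\int_0^\infty|g_{na}(\lambda t)-g_{na}(t)/\lambda|\,dt\,d\lambda.$$
This tends to zero by (2.5) and dominated convergence. So $Q_n=\int t^{-1}Ef_{g_n(t)}((A_a/t)_a)\,dt+o(1)$, where
$$f_x(z)=N\big((x_a\,\omega(z_a/z^*)/z_a)_a\big)\chi(z^*),\qquad z^*=\min_a z_a.$$

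Since $|f_x(z)-f_y(z)|\le\|x-y\|\chi(z^*)$, the limit (2.4) holds for $f_x$ uniformly in $\|x\|=1$. Its value is $EN((x_aV_a\omega(V^*/V_a))_a)$, where coordinates with $V_a=0$ are zero. Only $t\le\varepsilon_n$ matters, so by homogeneity
$$Q_n=\int_0^\infty EN\big((g_{na}(t)V_a\,\omega(V^*/V_a))_a\big)\,dt+o(1).\tag{2.6}$$

Put $e_a(R)=E[V_a(1-\omega(V^*/V_a))]$, which tends to $0$ as $R\to\infty$. Applying (2.6) to $N(x)=x_a$ gives
$$E[g_{na}(A_a)(1-\omega(A_a/A^*))]=\|g_{na}\|e_a(R)+o(1).$$
Hence removing $\omega$ changes either side of (2.6) by at most $\sum_a\|g_{na}\|e_a(R)+o(1)$. Let $R\to\infty$. $\square$

Breiman's lemma ([3], 1965) states that $P(YZ>u)/P(Y>u)\to E(Z^\beta)$ if $Y$ is of Pareto type with index $\beta$, and $Z\geq 0$ is independent of $Y$ and has a finite moment of some order larger than $\beta$. A product of independent Pareto-type variables with the same index is also of Pareto type (Embrechts and Goldie [7], 1980). Thus every $X_{0j}$ is of Pareto type. For $\boldsymbol\tau\in(0,\infty)^d$ we take normalized levels, that is, $n\bar F_{X_j}(u_{nj})\to\tau_j$.

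Let $r_j=E(T_{0j}^{\beta_j})$ and, for $j\in J$, $\rho_j=E(Y_{0j}^{\gamma_j})$. By Fatou's lemma,
$$\liminf_{u\to\infty}\frac{\bar F_{X_j}(u)}{\bar F_{Y_j}(u)}\ge r_j,\qquad \liminf_{u\to\infty}\frac{\bar F_{X_j}(u)}{\bar F_{T_j}(u)}\ge\rho_j.\tag{2.7}$$
Define the weights
$$w_{1j}=\lim_n\frac{r_j\bar F_{Y_j}(u_{nj})}{\bar F_{X_j}(u_{nj})},\qquad w_{2j}=\lim_n\frac{\rho_j\bar F_{T_j}(u_{nj})}{\bar F_{X_j}(u_{nj})},\qquad w_{3j}=1-w_{1j}-w_{2j}.\tag{2.8}$$
We set $w_{1j}=0$ if $r_j=\infty$, and $w_{2j}=0$ if $\rho_j=\infty$ or $j\notin J$. For $j\notin J$, Breiman's lemma gives $w_{1j}=1$.

Whenever the weights appear, $n$ runs through a sequence along which the limits (2.8) exist. By (2.7), every sequence has such a subsequence.

For $x\in[0,\infty)^I$ put
$$\ell_1(x)=E\bigvee_{(i,j)\in I}\frac{x_{ij}V_{ij}T_{ij}^{\beta_j}}{r_j},\qquad \ell_2(x)=E\bigvee_{(i,j)\in I}\frac{x_{ij}W_{ij}Y_{ij}^{\gamma_j}}{\rho_j},\qquad \ell_3(x)=E\bigvee_{(i,j)\in I}x_{ij}V_{ij}W_{ij}.$$
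Terms with an infinite denominator are zero, as are the terms with $j\notin J$ in $\ell_2$ and $\ell_3$. Conditioning shows that these functions do not depend on the choice of $V$ and $W$ and are invariant under time shifts. A vector $\mathbf x\in[0,\infty)^d$ is regarded as an element of $[0,\infty)^I$ through $x_{ij}=x_j$.

Finally, let $h_{nj}=n\psi_{nj}$ for $j\in J$ and $h_{nj}=0$ otherwise. We write $y_{n,K}\approx z_{n,K}$ if $\lim_{K\to\infty}\limsup_n|y_{n,K}-z_{n,K}|=0$.

The next result is a version of the three-part decomposition of [6] in which the margins need not have comparable tails.

**Proposition 2.2.** *Under (a) and (c), for every finite $I$,*
$$nP\Big(\bigcup_{a\in I}E_a\Big)\approx\ell_1(\boldsymbol\tau\mathbf w_1)+\ell_2(\boldsymbol\tau\mathbf w_2)+\int_{K/n}^{1/K}\ell_3(\mathbf h_n(s))\,ds.\tag{2.9}$$
*Moreover, $\int_{K/n}^{1/K}h_{nj}(s)\,ds\approx\tau_jw_{3j}$, and $w_{3j}=0$ unless $j\in J$ and $\gamma_j=\beta_j$.*

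**Proof.** For $a=(i,j)$, let $E_a^1(K)=E_a\cap\{A_a<K/n\}$. Let $E_a^2(K)=E_a\cap\{A_a>1/K\}$ if $j\in J$, and $E_a^2(K)=\emptyset$ otherwise. By regular variation, (2.7) and (2.8),
$$n\phi_{nj}(B_a)\to\tau_jw_{1j}T_a^{\beta_j}/r_j,\qquad h_{nj}(A_a)\to\tau_jw_{2j}Y_a^{\gamma_j}/\rho_j\quad\text{a.s.}$$
Condition on $\mathbf B$ for the events $E^1_a(K)$ and on $\mathbf A$ for the events $E^2_a(K)$. Their conditional probabilities are at most $K/n$ and $cK/n$, respectively. Dominated convergence in $n$, followed by monotone convergence in $K$, gives
$$\lim_K\lim_n nP\Big(\bigcup_{a\in I}E_a^v(K)\Big)=\ell_v(\boldsymbol\tau\mathbf w_v),\qquad v=1,2.\tag{2.10}$$

Choose $K_n\to\infty$, with $K_n^4\le n$, so slowly that these limits are also attained along $K=K_n$ and along $K=K_n^2$, for $I$ and for each singleton in $I$. Then
$$nP\big(E_a^v(K_n^2)\setminus E_a^v(K)\big)\approx0,\qquad v=1,2.\tag{2.11}$$
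Write $E_a^v=E_a^v(K_n)$. Put $E_a^3=E_a\cap\{K_n/n\le A_a\le1/K_n\}$ if $j\in J$, and $E_a^3=\emptyset$ otherwise. For $j\in J$ the three events partition $E_a$. For $j\notin J$ we have $nP(E_a\setminus E_a^1)\to0$, because $w_{1j}=1$.

By (2.1) and (2.2), $E_b^2\cup E_b^3\subset\{B_b<c/K_n\}$ and $E_a^2(K)\subset\{B_a<cK/n\}$. The independence of $\mathbf A$ and $\mathbf B$ yields
$$P\big(E_a^1(K)\cap(E_b^2\cup E_b^3)\big)\le\frac Kn\frac c{K_n},\qquad P\big(E_a^2(K)\cap E_b^3\big)\le\frac{cK}n\frac1{K_n}.$$
Together with (2.11), this shows that
$$nP\Big(\bigcup_aE_a\Big)=\sum_{v=1}^3nP\Big(\bigcup_aE_a^v\Big)+o(1).$$

It remains to evaluate the third term. Let $g_{nj}=h_{nj}\mathbf 1_{[K_n/n,\,1/K_n]}$. As $g_{nj}/n\le c/K_n\to0$, conditioning on $\mathbf A$ and the uniformity in (2.3) give
$$nP\Big(\bigcup_aE_a^3\Big)=E\,\ell_{\mathbf T}\big((g_{nj}(A_{ij}))_{(i,j)\in I,\,j\in J}\big)+o(1).\tag{2.12}$$

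We verify (2.5) for $j\in J$. On $[K_n/n,1/K_n]$, both $1/s$ and $u_{nj}/U_{Y_j}(1/s)$ tend to infinity uniformly, the latter because $\psi_{nj}(s)\le c/K_n$. Hence $h_{nj}(\lambda s)/h_{nj}(s)\to\lambda^{-\gamma_j/\beta_j}$ uniformly there. By (2.11), the integrals of $h_{nj}$ over $[K_n/n,\lambda K_n/n]$ and $[1/(\lambda K_n),1/K_n]$ tend to zero. Therefore
$$\int_0^\infty\big|\lambda g_{nj}(\lambda s)-\lambda^{1-\gamma_j/\beta_j}g_{nj}(s)\big|\,ds\to0 .$$
If $\gamma_j=\beta_j$, this is (2.5). Otherwise it forces $\|g_{nj}\|\to0$, since $\int\lambda g_{nj}(\lambda s)\,ds=\|g_{nj}\|$, and (2.5) holds again.

By Lemma 2.1, the expression in (2.12) equals $\int\ell_3(\mathbf g_n(s))\,ds+o(1)$. By (2.11), we may replace $K_n$ by $K$ in the sense of $\approx$, which proves (2.9). Finally, (2.10) for singletons gives $\|g_{nj}\|\to\tau_jw_{3j}$, and the last two assertions follow. $\square$

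Let $\mathbf M_n$ be the componentwise maximum of $\mathbf X_1,\dots,\mathbf X_n$, and $\widehat{\mathbf M}_n$ that of $n$ independent copies of $\mathbf X_0$. For $I=\{0\}\times D$, the left side of (2.9) is $-\log P(\widehat{\mathbf M}_n\le\mathbf u_n)+o(1)$. So (2.9) identifies the max-stable attractor of $\mathbf X_0$ whenever there is one.

## 3 The multivariate extremal index

The multivariate extremal index is
$$\theta_{\mathbf X}(\boldsymbol\tau)=\frac{\lim_n\log P(\mathbf M_n\le\mathbf u_n)}{\lim_n\log P(\widehat{\mathbf M}_n\le\mathbf u_n)},$$
when these limits exist for normalized levels. We first study the local dependence of $\mathbf X$. Hypothesis (c) is not used before Theorem 3.7.

Put $A_i^*=\min_jA_{ij}$ and $B_i^*=\min_jB_{ij}$. We say that $\mathbf Y$ satisfies $\mathtt{AC}(k)$ if, for every $\varepsilon>0$, there are an integer $0\le m\le k$ and $\delta>0$ such that
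$$P\big(A_0^*<p,\ A_i^*<p\text{ for some }m<|i|\le\delta/p\big)\le\varepsilon p,\qquad 0<p\le1.\tag{3.1}$$
The definition for $\mathbf T_J$ is analogous. Every $k$-dependent sequence satisfies $\mathtt{AC}(k)$.

Stationary random sets $\mathcal E_n\subset\mathbb Z$ are called *$k$-separated* if, for every $L_n=o(n)$,
$$\inf_{m\le k}\ \limsup_n\ nP\big(0\in\mathcal E_n,\ i\in\mathcal E_n\text{ for some }m<|i|\le L_n\big)=0.\tag{3.2}$$
Clearly $\mathtt{AC}(k)$ makes the sets $\{i:A_i^*<c/n\}$ $k$-separated for every $c$.

Conversely, $k$-separation for $c=1$ implies $\mathtt{AC}(k)$. Indeed, suppose that for some $\varepsilon$ and every $l$, (3.1) fails with $m=k\wedge l$ and $\delta=1/l$ at some $p_l$. Then $p_l\le1/l$, and (3.2) fails along $n=\lfloor1/p_l\rfloor$ with $L_n=1/(lp_l)$.

We shall use the mass transport identity
$$E\Big(\xi_0\sum_{|i|\le L}\zeta_i\Big)=E\Big(\zeta_0\sum_{|i|\le L}\xi_i\Big),\tag{3.3}$$
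valid for jointly stationary nonnegative sequences. It first shows that a small proportion of the exceedances may be discarded.

**Lemma 3.1.** *Suppose that for every $L_n=o(n)$ and $\varepsilon>0$ there are an integer $m\le k$ and random sets $\mathcal G_n$ such that $\limsup_n nP(0\in\mathcal E_n\setminus\mathcal G_n)\le\varepsilon$ and no two points of $\mathcal G_n$ are at a distance in $(m,L_n]$. Suppose that all these sets are jointly stationary with $\mathcal E_n$. Then the sets $\mathcal E_n$ are $k$-separated.*

**Proof.** Apply the hypothesis with $2L_n$, first to $\varepsilon$, obtaining $m$ and $\mathcal G_n$, and then to $\varepsilon/(m+1)$, obtaining $m'$ and $\mathcal G_n'$.

Let $0$ and $i$ be in $\mathcal E_n$, with $m'<|i|\le L_n$. Then either $0\notin\mathcal G_n\cap\mathcal G_n'$, or $0\in\mathcal G_n$ and $i\in\mathcal E_n\setminus\mathcal G_n'$. The set $\mathcal G_n$ has at most $m+1$ points in $[-L_n,L_n]$. By (3.3), the second alternative therefore occurs for some $i$ with probability at most $(m+1)P(0\in\mathcal E_n\setminus\mathcal G_n')$. So the upper limit in (3.2), taken at $m'$, is at most $3\varepsilon$. $\square$

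**Remark 3.2.** For strong-mixing $\mathbf Y$, $\mathtt{AC}(\infty)$ is the anticlustering condition of Davis and Hsing ([5], 1995) for the standardized sequence. That condition is usually imposed on $\mathcal E_n=\{i:A_i^*<1/n\}$ for a single sequence of block lengths $L_n=o(n)$, with $n\alpha_{\mathbf Y}(h)/h\to0$ for $h=\lfloor L_n/2\rfloor$.

This is enough. Given $L_n'=o(n)$, let $S$ consist of the $i\in\mathcal E_n$ such that $\mathcal E_n$ misses $(i+m,i+L_n]$ but meets $(i+L_n,i+L_n']$. Since $|S\cap[1,h]|\le m+1$,
$$hP(0\in S)\le(m+1)\big(\alpha_{\mathbf Y}(h)+hL_n'd^2/n^2\big).$$
Thus $nP(0\in S)\to0$. Lemma 3.1 now applies, with $\mathcal G_n$ the set of $i\in\mathcal E_n$ for which $\mathcal E_n$ misses $(i+m,i+L_n']$.

The next lemma upgrades (3.1) from a constant level on a bounded window to an arbitrary higher boundary at arbitrary lags.

**Lemma 3.3.** *Let $\mathbf Y$ satisfy $\mathtt{AC}(k)$, and let it be absolutely regular or have $\alpha_{\mathbf Y}(l)=o(1/l)$. For every $\varepsilon>0$ there are an integer $m\le k$ and constants $C,p_0>0$ such that, whenever $0\le p_{ij}\le p\le p_0$ for all $i,j$,*
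$$P\big(A_0^*<p,\ A_{ij}<p_{ij}\text{ for some }|i|>m,\ j\in D\big)\le p\Big(\varepsilon+C\sum_{i,j}p_{ij}\Big).$$

**Proof.** Take $m,\delta$ from (3.1) for $\varepsilon/2$. Write $\sigma=\sum p_{ij}$ and $h=\lfloor\delta/(2p)\rfloor$, and set
$$S=\{l:A_l^*<p,\ A_i^*\ge p\text{ for all }m<|i-l|\le\delta/p\},$$
$$H_l^\pm=\{A_{l+i,j}<p_{ij}\text{ for some }j\text{ and some }i\text{ with }\pm i>\delta/p\}.$$
Because $p_{ij}\le p$, the probability in question is at most
$$\varepsilon p/2+P(0\in S,H_0^+)+P(0\in S,H_0^-).$$

Let $b(h)$ be the coefficient of absolute regularity. It is the total variation distance between the joint law of a past and a future at distance $h$ and the product of their laws. The events $H_1^+,\dots,H_h^+$ depend only on times after $2h$, and $|S\cap[1,h]|\le m+1$. By stationarity,
$$hP(0\in S,H_0^+)\le(m+1)P\Big(\bigcup_{l=1}^h\{A_l^*<p\}\cap H_l^+\Big)\le(m+1)\big(b(h)+h\,dp\,\sigma\big).$$
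If $\mathbf Y$ is absolutely regular, then $b(h)/h=o(p)$ as $p\to0$. In the other case, $P(A_0^*<p,H_0^+)\le\alpha_{\mathbf Y}(h)+dp\sigma$ and $\alpha_{\mathbf Y}(h)=o(p)$.

The same bounds hold for $H_0^-$. Take $C=2(m+1)d$ and $p_0$ small. $\square$

We also need the classical blocking argument (see O'Brien [11], 1987), in the following form.

**Lemma 3.4.** *Let $\mathcal E_n=\{i:\mathbf Z_i\in C_n\}$, where $\mathbf Z$ is stationary and strong-mixing and $P(0\in\mathcal E_n)=O(1/n)$. Put $q_{n,m}=P(0\in\mathcal E_n,\ \mathcal E_n\cap[1,m]=\emptyset)$. For all integers $m_n=o(n)$ there are integers $L_n=o(n)$ such that*
$$nq_{n,L_n}+o(1)\le-\log P(\mathcal E_n\cap[1,n]=\emptyset)\le nq_{n,m_n}+o(1).$$

**Proof.** Choose integers $N_n\to\infty$ with $N_n\big(n^{-1/2}+\alpha_{\mathbf Z}(\lfloor\sqrt n\rfloor)+m_n/n\big)\to0$. Let $L_n=\lfloor n/N_n\rfloor$ and $\pi_n=P(\mathcal E_n\cap[1,L_n]\ne\emptyset)=O(1/N_n)$.

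Delete $\lfloor\sqrt n\rfloor$ sites from the end of each of $N_n$ consecutive blocks of length $L_n$. Mixing then gives $P(\mathcal E_n\cap[1,n]=\emptyset)=(1-\pi_n)^{N_n}+o(1)$, so the middle expression is $N_n\pi_n+o(1)$. Decomposing by the last point in a block gives $\pi_n=\sum_{l=0}^{L_n-1}q_{n,l}$. Since $q_{n,l}$ is nonincreasing in $l$,
$$L_nq_{n,L_n}\le\pi_n\le m_nq_{n,0}+L_nq_{n,m_n}.\qquad\square$$

**Theorem 3.5.** *Assume (a) and (b$_k$). For any positive levels with $n\bar F_{X_j}(u_{nj})$ bounded, $j\in D$, the sets $\mathcal E_n=\{i:\mathbf X_i\not\le\mathbf u_n\}$ are $k$-separated, and*
$$\lim_{m\to\infty}\limsup_n\Big|\log P(\mathbf M_n\le\mathbf u_n)+nP\big(\mathbf X_0\not\le\mathbf u_n,\ \mathbf X_1\le\mathbf u_n,\dots,\mathbf X_m\le\mathbf u_n\big)\Big|=0.\tag{3.4}$$
*If $k<\infty$, the upper limit is zero for every $m\ge k$.*

**Proof.** Once $k$-separation is proved, the other assertions follow from Lemma 3.4, because $q_{n,m}-q_{n,L_n}$ is at most the probability in (3.2). Fix $L_n=o(n)$. In Steps 1 and 2 we suppose that $J=D$, and we put
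$$p_{ij}=\phi_{nj}(B_{ij}),\qquad \Sigma_i=\sum_{|l-i|\le L_n}\sum_{j\in D}p_{lj}.$$
These variables depend only on $\mathbf B$, and $E(p_{ij})\le c/n$.

*Step 1.* We claim that, for every $\eta>0$,
$$\Omega(K,\eta):=\max_j\limsup_n nP\big(E_{0j},\ B_{0j}\ge K/n,\ \Sigma_0>\eta\big)\to0\quad\text{as }K\to\infty.\tag{3.5}$$
Given $\varepsilon_1>0$, take $m_1,\delta_1$ from (3.1) for $\mathbf T$. For $K/n\le q\le1$, let
$$S_q=\{l:B_l^*<q,\ B_i^*\ge q\text{ for all }m_1<|i-l|\le\delta_1/q\}.$$
This set has at most $m_1+1$ points in any interval of length $\delta_1/q$. It therefore has at most $(m_1+1)(1+2L_nq/\delta_1)$ points in $[-L_n,L_n]$. By (3.1), Markov's inequality and (3.3),
$$\begin{aligned}P(B_{0j}<q,\ \Sigma_0>\eta)&\le\varepsilon_1q+\frac{m_1+1}\eta\Big(1+\frac{2L_nq}{\delta_1}\Big)\frac{dc}n\\&\le q\Big[\varepsilon_1+\frac{(m_1+1)dc}\eta\Big(\frac1K+\frac{2L_n}{\delta_1n}\Big)\Big].\end{aligned}$$
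Given $A_{0j}=s$, the event in (3.5) requires $q:=\psi_{nj}(s)>K/n$ and $B_{0j}<q$. Integrating the last bound in $s$, we obtain
$$\Omega(K,\eta)\le c\Big[\varepsilon_1+\frac{(m_1+1)dc}{\eta K}\Big].$$
Letting $K\to\infty$ and then $\varepsilon_1\to0$ proves (3.5).

*Step 2.* Fix $\varepsilon>0$ and choose constants in the following order:

- $m,C,p_0$ from Lemma 3.3;
- $K\ge c/p_0$ with $\Omega(K,\varepsilon/C)\le\varepsilon$, and then $\eta=\varepsilon/K$;
- $K'\ge K$ with $\Omega(K',\eta)\le\varepsilon$;
- $m'\le k$ and $\delta'$ from (3.1) for $\mathbf T$, with $\varepsilon/K'$ in place of $\varepsilon$.

Call $(i,j)$ *bad* if $E_{ij}$ occurs together with one of the following:

1. $B_{ij}\ge K/n$, and $E_{lj'}$ occurs for some $(l,j')$ with $m<|l-i|\le L_n$ and $p_{lj'}\le p_{ij}$.
2. $B_{ij}<K/n$ and $p_{ij}\le\eta$.
3. $B_{ij}\ge K'/n$ and $\Sigma_i>\eta$.
4. $B_{ij}<K'/n$, and $B_l^*<K'/n$ for some $l$ with $m'<|l-i|\le L_n$.

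In case 1, (2.2) gives $p_{ij}\le c/K\le p_0$. Condition on $\mathbf B$ and apply Lemma 3.3 at time $i$, with $p=p_{ij}$ and the numbers $p_{lj'}\mathbf 1\{p_{lj'}\le p_{ij},\,|l-i|\le L_n\}$. On $\{\Sigma_i\le\varepsilon/C\}$, the conditional probability of case 1 is at most $2\varepsilon p_{ij}$. By the choice of $K$, case 1 has probability at most $(2c\varepsilon+\varepsilon+o(1))/n$.

Case 2 has probability at most $\eta K/n=\varepsilon/n$. Case 3 has probability at most $(\varepsilon+o(1))/n$. Case 4 has probability at most $\varepsilon/n$ as soon as $n\ge K'$ and $L_n\le\delta'n/K'$.

Let $\mathcal G_n$ be the set of $i\in\mathcal E_n$ for which no $(i,j)$ is bad. We have shown that
$$\limsup_n nP(0\in\mathcal E_n\setminus\mathcal G_n)\le d(2c+4)\varepsilon.$$

Suppose that $i,l\in\mathcal G_n$ and $m\vee m'<|i-l|\le L_n$. Choose $j,j'$ such that $E_{ij}$ and $E_{lj'}$ occur. By symmetry we may assume $p_{lj'}\le p_{ij}$. Since case 1 fails at $(i,j)$, we have $B_{ij}<K/n$. Since case 2 fails there, $p_{ij}>\eta$, and so $\Sigma_l>\eta$. Since case 3 fails at $(l,j')$, we have $B_{lj'}<K'/n$. But then case 4 holds at $(i,j)$, a contradiction. Lemma 3.1 completes the proof for $J=D$.

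*Step 3.* Let $J\ne D$ and $\varepsilon>0$. By Breiman's lemma there is $R>0$ such that
$$\limsup_n nP(E_{0j},\,T_{0j}>R)\le\varepsilon,\qquad j\notin J.$$
For these $j$, the sequence $n\bar F_{Y_j}(u_{nj}/R)$ is bounded. Define $\mathbf T'$ by replacing $T_{ij}$ with the constant $R$ for $j\notin J$, and let $\mathcal E_n'$ be the set of exceedances of $\mathbf u_n$ by $\mathbf Y\mathbf T'$. Then $\limsup_n nP(0\in\mathcal E_n\setminus\mathcal E_n')\le d\varepsilon$.

The sets $\mathcal E_n'$ are $k$-separated. If $J=\emptyset$, this holds because they are contained in $\{i:A_i^*<c'/n\}$ for some $c'$. If $J\ne\emptyset$, the uniform variables attached to the constant coordinates are i.i.d. and independent of the others. They add at most $2d^2\delta p$ to the left side of (3.1). So $\mathbf T'$ satisfies $\mathtt{AC}(k)$, and Steps 1 and 2 apply.

Finally, for a suitable $m\le k$, let $\mathcal G_n$ consist of the points of $\mathcal E_n'$ that have no point of $\mathcal E_n'$ at a distance in $(m,L_n]$. Then $\limsup_n nP(0\in\mathcal E_n\setminus\mathcal G_n)\le(d+1)\varepsilon$, and Lemma 3.1 applies. $\square$

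For $J=D$, the roles of $\mathbf Y$ and $\mathbf T$ may be interchanged. In that case the proof uses the product form only through (2.1) and (2.2). It therefore applies equally to $X_{ij}=f_j(Y_{ij},T_{ij})$, for any functions $f_j$ that are nondecreasing in each argument.

**Corollary 3.6.** *Let $d=1$, and let $Y$ and $T$ be independent, nonnegative, stationary and strong-mixing, with arbitrary continuous margins. Suppose that one of them is absolutely regular. If both have unit extremal index, then so does their product.*

**Proof.** Apply Lemma 3.4 to $\{i:A_i<1/n\}$. The middle expression tends to $1=nq_{n,0}$, so $n(q_{n,0}-q_{n,m_n})\to0$ for every $m_n=o(n)$. Discard the points that are followed by another one within $m_n$ steps. Lemma 3.1 then gives $0$-separation, so $Y$ satisfies $\mathtt{AC}(0)$. The same holds for $T$. Now use (3.4) with $J=D$ and $m=k=0$. $\square$

We now compute the limit in (3.4). Assume (c). For $v=1,2,3$ and $\mathbf x\in[0,\infty)^d$, let $\ell_v^{(m)}(\mathbf x)$ be $\ell_v(\mathbf x)$ for $I=\{1,\dots,m\}\times D$, with $\ell_v^{(0)}=0$. Set
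$$\kappa_v^m=\ell_v^{(m+1)}-\ell_v^{(m)},\qquad\kappa_v=\lim_{m\to\infty}\kappa_v^m.$$
For instance, by shift invariance,
$$\kappa_3^m(\mathbf x)=E\Big(\bigvee_{j\in J}x_jV_{0j}W_{0j}-\bigvee_{i=1}^m\bigvee_{j\in J}x_jV_{ij}W_{ij}\Big)_+ ,\tag{3.6}$$
and likewise for $v=1,2$. These expressions have the form of the candidate extremal index of Basrak and Segers ([1], 2009).

By (3.6), $\kappa_v^m$ is nonincreasing in $m$. Its limit equals $\lim_m\ell_v^{(m)}/m$, and is thus homogeneous and 1-Lipschitz. By Dini's theorem,
$$0\le\kappa_v^m(\mathbf x)-\kappa_v(\mathbf x)\le e_m\|\mathbf x\|,\qquad\text{where } e_m\to0.\tag{3.7}$$

**Theorem 3.7.** *Assume (a), (b$_\infty$) and (c). For normalized levels, and along any sequence on which the weights (2.8) exist,*
$$-\log P(\mathbf M_n\le\mathbf u_n)\approx\kappa_1(\boldsymbol\tau\mathbf w_1)+\kappa_2(\boldsymbol\tau\mathbf w_2)+\int_{K/n}^{1/K}\kappa_3(\mathbf h_n(s))\,ds,\tag{3.8}$$
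$$-\log P(\widehat{\mathbf M}_n\le\mathbf u_n)\approx\kappa_1^0(\boldsymbol\tau\mathbf w_1)+\kappa_2^0(\boldsymbol\tau\mathbf w_2)+\int_{K/n}^{1/K}\kappa_3^0(\mathbf h_n(s))\,ds.\tag{3.9}$$

**Proof.** Subtract (2.9) for $\{1,\dots,m\}\times D$ from (2.9) for $\{0,\dots,m\}\times D$. This gives
$$nP\big(\mathbf X_0\not\le\mathbf u_n,\ \mathbf X_1\le\mathbf u_n,\dots,\mathbf X_m\le\mathbf u_n\big)\approx\kappa_1^m(\boldsymbol\tau\mathbf w_1)+\kappa_2^m(\boldsymbol\tau\mathbf w_2)+\int_{K/n}^{1/K}\kappa_3^m(\mathbf h_n(s))\,ds.$$
For $m=0$ we obtain (3.9). By (3.7) and $\int_0^1\|\mathbf h_n(s)\|\,ds\le dc$, the right side converges to that of (3.8) as $m\to\infty$, uniformly in $n$ and $K$. Now apply (3.4). $\square$

**Corollary 3.8.** *Assume (a), (b$_\infty$) and (c), and suppose that the tail ratios defining the weights (2.8) converge as the level tends to infinity. Let $J_3=\{j:w_{3j}>0\}$. Suppose that the tails of $Y_{0j}^{\beta_j}$, $j\in J_3$, are asymptotically proportional to one another, and likewise those of $T_{0j}^{\beta_j}$, $j\in J_3$. Then*
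$$\theta_{\mathbf X}(\boldsymbol\tau)=\frac{\kappa_1(\boldsymbol\tau\mathbf w_1)+\kappa_2(\boldsymbol\tau\mathbf w_2)+\kappa_3(\boldsymbol\tau\mathbf w_3)}{\kappa_1^0(\boldsymbol\tau\mathbf w_1)+\kappa_2^0(\boldsymbol\tau\mathbf w_2)+\kappa_3^0(\boldsymbol\tau\mathbf w_3)}.\tag{3.10}$$
*Even without the proportionality assumption, the marginal extremal indices are*
$$\theta_{X_j}=w_{1j}\kappa_1(\mathbf e_j)+w_{2j}\kappa_2(\mathbf e_j)+w_{3j}\kappa_3(\mathbf e_j),\tag{3.11}$$
*where $\mathbf e_j$ is the $j$th unit vector.*

**Proof.** By Proposition 2.2, the coordinates outside $J_3$ contribute nothing to the integrals in the limit. So we may suppose that $J_3\neq\emptyset$, say $1\in J_3$. Taking powers does not change $\mathbf h_n$, so we may also suppose that $\beta_j=\gamma_j=1$ on $J_3$.

Write $\bar F_{Y_j}\sim c_j\bar F_{Y_1}$ and $\bar F_{T_j}\sim c_j'\bar F_{T_1}$. Then $U_{Y_j}\sim c_jU_{Y_1}$. The ratio $\bar F_{X_j}/\bar F_{X_1}$ is bounded away from zero and infinity, and hence so is $u_{nj}/u_{n1}$. By (2.2) and uniform convergence for regularly varying functions,
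$$h_{nj}(s)=c_jc_j'\,\frac{u_{n1}}{u_{nj}}\,h_{n1}(s)(1+o(1))\quad\text{as }K\to\infty,$$
uniformly in $n$ and $s\in[K/n,1/K]$. For every homogeneous Lipschitz function $\Phi$ it follows that
$$\int_{K/n}^{1/K}\Phi(\mathbf h_n(s))\,ds\approx\Phi\Big(\int_{K/n}^{1/K}\mathbf h_n(s)\,ds\Big)\approx\Phi(\boldsymbol\tau\mathbf w_3).$$
Theorem 3.7 now gives (3.10). Formula (3.11) is the case $d=1$, in which the proportionality assumption is void. $\square$

If $\gamma_j\neq\beta_j$ for all $j\in J$, Breiman's lemma shows that both additional assumptions of the corollary hold automatically. For $J=\emptyset$, (3.10) reduces to $\kappa_1(\boldsymbol\tau)/\kappa_1^0(\boldsymbol\tau)$. If $\mathbf X$ also satisfies $\mathtt D^{(k)}$, the numerator is $\kappa_1^{k-1}(\boldsymbol\tau)$, and inclusion–exclusion gives the formula in Corollary 3.6 of [8].

## 4 Tail dependence

In this section we assume (c) and the convergence of the tail ratios defining the weights. Let $\Lambda_Y(x,y)=E(xV_{0j}\wedge yV_{mj})$ be the lag-$m$ upper tail copula of the $j$th coordinate of $\mathbf Y$, and define $\Lambda_T$ likewise. Proposition 2.2 with $I=\{(0,j),(m,j)\}$ gives the lag-$m$ tail dependence coefficient of the $j$th coordinate of $\mathbf X$:
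$$\lambda_{X_j}^{(m)}=\frac{w_{1j}}{r_j}E\Lambda_Y\big(T_{0j}^{\beta_j},T_{mj}^{\beta_j}\big)+\frac{w_{2j}}{\rho_j}E\Lambda_T\big(Y_{0j}^{\gamma_j},Y_{mj}^{\gamma_j}\big)+w_{3j}E\big(V_{0j}W_{0j}\wedge V_{mj}W_{mj}\big).$$
Terms with zero weight are omitted. The last expectation is positive only if both factors are tail dependent at lag $m$.

We can now say how far the unit index property of [8] extends.

**Proposition 4.1.** *Assume also (b$_\infty$), and suppose that $Y_{0j}$ and $Y_{ij'}$ are tail independent for all $i\ne0$ and all $j,j'$. Then, for normalized levels,*
$$\log P(\mathbf M_n\le\mathbf u_n)-\log P(\widehat{\mathbf M}_n\le\mathbf u_n)\to\kappa_2^0(\boldsymbol\tau\mathbf w_2)-\kappa_2(\boldsymbol\tau\mathbf w_2),$$
*and $\theta_{X_j}=1-w_{2j}(1-\kappa_2(\mathbf e_j))$. If $Y_{0j}>0$ a.s., then $\theta_{X_j}=1$ if and only if $w_{2j}=0$ or $\{T_{nj}\}$ is tail independent at every positive lag.*

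**Proof.** Tail independence means that $V_{0j}V_{ij'}=0$ a.s. By (3.6) and its analogue for $v=1$, we have $\kappa_v=\kappa_v^0$ for $v=1,3$. Subtract (3.8) from (3.9), and use (3.11).

For the last claim, let $w_{2j}>0$. Then $\kappa_2(\mathbf e_j)=1$ if and only if $W_{0j}Y_{0j}^{\gamma_j}\wedge W_{ij}Y_{ij}^{\gamma_j}=0$ a.s. for every $i\ge1$. For positive $Y_{0j}$, this says that $W_{0j}\wedge W_{ij}=0$ a.s. $\square$

Under these hypotheses, the index thus remains one whenever $E(Y_{0j}^{\gamma_j})=\infty$ for all $j\in J$. This includes Pareto factors with equal indices.

## 5 Some particular cases

**Example 1** (Two max-autoregressive factors). Let $Y_n=c_1Y_{n-1}\vee(1-c_1)Z_n$ be a stationary ARMAX sequence, with $0<c_1<1$ and i.i.d. unit Fréchet innovations $Z_n$. Let $T$ be an independent sequence of the same kind, with parameter $c_2$.

Two copies of such a chain driven by the same innovations eventually coincide, so the chain is absolutely regular. The bound $P(Y_0>u,Y_i>u)\le c_1^i/u+u^{-2}$ gives $\mathtt{AC}(\infty)$. On the window $\{0,\dots,m\}$,
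$$\ell_Y(x)=\bigvee_{i=0}^mc_1^ix_i+(1-c_1)\sum_{l=1}^m\bigvee_{i=l}^mc_1^{i-l}x_i.$$
We may therefore take $V_i=c_1^iV_0$ on $\{V_0>0\}$, and similarly for $W$.

For $\nu>0$, the sequence $X_n=Y_nT_n^\nu$ has $w_1=1$, $w_3=1$ or $w_2=1$ according as $\nu<1$, $\nu=1$ or $\nu>1$. By (3.11),
$$\theta_X=\begin{cases}E\big(T_0^\nu-\sup_{i\ge1}c_1^iT_i^\nu\big)_+\big/E(T_0^\nu),&\nu<1,\\[2pt] 1-c_1c_2,&\nu=1,\\[2pt] E\big(Y_0^{1/\nu}-\sup_{i\ge1}c_2^iY_i^{1/\nu}\big)_+\big/E(Y_0^{1/\nu}),&\nu>1.\end{cases}$$
For equal tail indices, then, $1-\theta_X=(1-\theta_Y)(1-\theta_T)$.

**Example 2** (Log-gamma margins). Assume (b$_\infty$) and (c) with $J=D$. Let $\log Y_{0j}$ and $\log T_{0j}$ be gamma variables with unit scale and shapes $\mu_j$ and $\nu_j$. Then $r_j=\rho_j=\infty$, and $\log X_{0j}$ is gamma with shape $\mu_j+\nu_j$. The tails need not be proportional across coordinates, so we use Theorem 3.7 directly.

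For $0<y<1$,
$$\bar F_{T_j}(x)\sim\frac{(\log x)^{\nu_j-1}}{\Gamma(\nu_j)\,x},\qquad U_{Y_j}(n^y)\sim\frac{n^y(y\log n)^{\mu_j-1}}{\Gamma(\mu_j)},\qquad u_{nj}\sim\frac{n(\log n)^{\mu_j+\nu_j-1}}{\tau_j\Gamma(\mu_j+\nu_j)}.$$
Hence $h_{nj}(n^{-y})\,n^{-y}\log n\to\tau_jf_j(y)$, where $f_j$ is the Beta$(\mu_j,\nu_j)$ density. As $\|h_{nj}\|\to\tau_j$, Scheffé's lemma gives convergence in $L^1$. Substituting $s=n^{-y}$ in (3.8) and (3.9), we obtain
$$\theta_{\mathbf X}(\boldsymbol\tau)=\frac{\int_0^1\kappa_3(\tau_1f_1(y),\dots,\tau_df_d(y))\,dy}{\int_0^1\kappa_3^0(\tau_1f_1(y),\dots,\tau_df_d(y))\,dy}.$$

If the coordinates of $\mathbf Y_0$ are comonotone, and so are those of $\mathbf T_0$, the attractor of $\mathbf X_0$ with unit Fréchet margins is
$$G(\mathbf x)=\exp\Big\{-\int_0^1\bigvee_{j=1}^d\frac{f_j(y)}{x_j}\,dy\Big\}.$$
Here the slowly varying parts of the margins affect the limiting copula, which cannot happen when $J=\emptyset$.

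**Example 3** (The condition on $\mathbf T_J$ cannot be dropped). Let $Y$ be i.i.d. standard Pareto. Fix $\nu>0$ and put
$$L(t)=\lfloor t^\nu\rfloor,\qquad \mu^{-1}=\int_1^\infty \frac{dt}{t^{2}L(t)}.$$
Build $T$ from independent cycles. In each cycle, draw $t\ge1$ with density $\mu t^{-2}/L(t)$ and repeat this value $L(t)$ times.

The cycle length has mean $\mu$ and equals one with positive probability. The stationary version of $T$ is therefore absolutely regular, and its margin is standard Pareto. Its tail dependence function is $\ell_T(x)=\bigvee_ix_i$. It also satisfies $\mathtt D^{(2)}$, because an upcrossing requires a fresh draw:
$$P(T_1>u,\ T_i\le u<T_{i+1})\le\mu u^{-2},\qquad i\ge2.$$

Here $\bar F_X(u)=(1+\log u)/u$ and $w_3=1$. Formula (3.11) would give $\theta_X=1$, as it does when $T$ is replaced by any absolutely regular standard Pareto sequence satisfying $\mathtt{AC}(\infty)$ and (c).

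However, the maximum of $X$ over one cycle exceeds $u$ with probability
$$\pi(u)=\mu\int_1^\infty\frac{1-(1-1\wedge (t/u))^{L(t)}}{t^2L(t)}\,dt.$$
Let $t_0=u^{1/(1+\nu)}$. The integral over $t>t_0$ is $O(1/u)$. For $t\le t_0$, the numerator differs from $L(t)t/u$ by at most $(L(t)t/u)^2$, and this error also contributes $O(1/u)$. Thus
$$\pi(u)\sim\frac{\mu\log u}{(1+\nu)u}\sim\frac{\mu\bar F_X(u)}{1+\nu}.$$
The cycle maxima are i.i.d., and $[1,n]$ contains $(n/\mu)(1+o_P(1))$ cycles. Consequently $P(M_n\le u_n)\to e^{-\tau/(1+\nu)}$, that is,
$$\theta_X=\frac1{1+\nu}.$$

Every value in $(0,1)$ is attained, although $Y$ is i.i.d. and the margins and tail dependence functions of both factors do not depend on $\nu$. So the anticlustering condition on $\mathbf T_J$ in Theorems 3.5 and 3.7 can be neither omitted nor replaced by $\mathtt D^{(2)}$.
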